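# A Direct Proof of Apt's Theorem on Common Knowledge of Rationality

Claude

*Autonomous unpublished manuscript*

## Abstract

Apt's theorem concerns strategic games with arbitrary strategy sets and monotonic notions of rationality. It says that common knowledge of rationality, true common belief of rationality and transfinite iterated elimination select the same strategies. We prove it with one induction and a model in which the players have no information. No fixpoint theorem is used. Equality needs two provisos that the original statement omits: strategies must be suitably assigned to states, and the elimination must not leave some, but not all, players without strategies. We show that neither can be dropped, and determine exactly which assignments give equality.

## 1 Introduction

A basic task of epistemic game theory is to match elimination procedures with assumptions about what the players know or believe. In infinite games such procedures may have to run beyond the first infinite ordinal, see Lipman [1994].

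Apt [2007, Theorem 1] treats all strategic games at once. Each player $i$ judges strategies by a monotonic property $\phi_i$, and the theorem equates the strategies that

- can be played when rationality is common knowledge,
- can be played when rationality holds and is common belief,
- survive the transfinite elimination of non-optimal strategies.

We give a shorter, self-contained proof. The statement needs care in two places. First, the equality holds for a suitable assignment of strategies to states, and Apt's proof also chooses one. Second, it fails if the elimination empties the strategy sets of some players but not of all. This never happens for the dominance and best response properties to which Apt applies the theorem. Theorem 1 below is his result with these two points made explicit. Theorem 2 treats prescribed assignments, so the equality is proved in every case in which it is true.

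The closest earlier proofs are those of Apt [2007] and Apt and Zvesper [2007, 2010], together with the formal derivation of one inclusion in Zvesper and Apt [2010]. They first show that true common belief yields a post-fixpoint of the elimination operator. They then invoke an iterative form of the theorem of Tarski [1955], whose proof needs a transfinite induction. Zoble [2026, Lemmas 6 and 8] takes the same two steps for type structures, with an explicit induction as the second. We merge the two steps, so that no post-fixpoint is constructed and monotonicity is applied once instead of twice. For the converse, Apt and Apt and Zvesper build a special event and information partitions adapted to it. Theorem 1 needs neither.

The ingredients have precedents. Induction on the elimination rounds is the classical method for finite games (for that case see Bonanno [2015, Chapter 9]), and Zvesper [2010] relates transfinite rounds to transfinite levels of mutual belief. The observation that true common belief passes to every state a player considers possible is part of Apt's proof. Models built only from surviving strategies go back at least to Brandenburger and Dekel [1987]. Our contribution is the shorter argument for the general theorem, along with its exact range of validity.

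## 2 Preliminaries

### 2.1 Operators

Fix non-empty sets $H_1,\dots,H_n$, where $n>1$. A ***restriction*** is a tuple $G=(G_1,\dots,G_n)$ with $G_i\subseteq H_i$. Inclusions and intersections of restrictions are taken componentwise. We call $G$ ***proper*** if its components are all non-empty or all empty.

Let $T$ map restrictions to restrictions, with $T(G)\subseteq G$ for all $G$. Its iterates are
$$T^0:=(H_1,\dots,H_n),\qquad T^{\alpha+1}:=T(T^\alpha),\qquad T^\beta:=\bigcap_{\alpha<\beta}T^\alpha\quad\text{for limit }\beta .$$
They decrease, and the $H_i$ are sets, so $T^{\alpha+1}=T^\alpha$ for some ordinal $\alpha$. The first such iterate is the ***outcome*** $T^\infty$. We write $T^\alpha_i$ and $T^\infty_i$ for the $i$th components.

### 2.2 Strategic games

Throughout, $H=(H_1,\dots,H_n,p_1,\dots,p_n)$ is a game in which player $i$ has the strategy set $H_i$ and the payoff function $p_i:H_1\times\dots\times H_n\to\mathbb R$.

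The next notions occur only in the examples and applications. Write $G_{-i}:=\prod_{j\ne i}G_j$. A strategy $t_i$ ***strictly dominates*** $s_i$ ***on*** $G$ if $p_i(t_i,s_{-i})>p_i(s_i,s_{-i})$ for all $s_{-i}\in G_{-i}$. A ***belief held in*** $G$ is an element of $G_{-i}$. In a finite game one may instead take as beliefs all product distributions on $G_{-i}$, or all distributions on it, and $t_i$ may be mixed. Payoffs are then expected payoffs.

## 3 Set up

We use the framework of Apt [2007]. Player $i$ has a property $\phi_i(s_i,G)$, read as "$s_i\in H_i$ is optimal given the restriction $G$". It is ***monotonic*** if $\phi_i(s_i,G)$ and $G\subseteq G'$ together imply $\phi_i(s_i,G')$.

The elimination operator $T=T_\phi$ of $\phi=(\phi_1,\dots,\phi_n)$ is given by
$$T(G)_i:=\{s_i\in G_i\mid \phi_i(s_i,G)\}.$$
By the definition of the outcome, nothing more is removed from it. That is,
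$$\phi_i(s_i,T^\infty)\quad\text{for all } i \text{ and all } s_i\in T_i^\infty. \tag{1}$$

The usual monotonic examples are the global properties:

- $sd^{\,g}(s_i,G)$: no element of $H_i$ strictly dominates $s_i$ on $G$;
- $msd^{\,g}(s_i,G)$, for finite games: no mixed strategy over $H_i$ does so;
- $br^{\,g}(s_i,G)$: $s_i$ maximizes $p_i(\cdot,\mu)$ over $H_i$ for some belief $\mu$ held in $G$.

Replacing $H_i$ by $G_i$ in the first two gives the local properties $sd^{\,l}$ and $msd^{\,l}$, which need not be monotonic.

## 4 Two theorems

Fix a set $\Omega$ of ***states*** with $|\Omega|\ge|H_i|$ for all $i$. Its subsets are ***events***. An ***assignment*** consists of functions $\sigma_i:\Omega\to H_i$, one per player, that say what is played in each state. It attaches to each event $E$ the restriction
$$G_E:=(\sigma_1(E),\dots,\sigma_n(E)).$$
In the ***standard model***, $\Omega=H_1\times\dots\times H_n$ and the $\sigma_i$ are the projections.

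A ***belief correspondence*** maps each state $\omega$ to a non-empty event $P(\omega)$, in such a way that $P(\omega')=P(\omega)$ whenever $\omega'\in P(\omega)$. It is a ***knowledge correspondence*** if moreover $\omega\in P(\omega)$ for all $\omega$. Given an assignment and correspondences $P_1,\dots,P_n$, put
$$BE:=\{\omega\mid P_i(\omega)\subseteq E\text{ for all }i\},$$
$$\mathbf{RAT}:=\{\omega\mid \phi_i(\sigma_i(\omega),G_{P_i(\omega)})\text{ for all }i\}.$$
An event $F$ is ***evident*** if $F\subseteq BF$.

Like Apt, we define common knowledge and common belief through evident events, following Aumann [1976] and Monderer and Samet [1989]. For a given assignment:

- $CK=CK(\phi)$ is the set of states $\omega$ for which there are knowledge correspondences $P_1,\dots,P_n$ and an evident $F$ with $\omega\in F\subseteq\mathbf{RAT}$;
- $CB=CB(\phi)$ is the set of states $\omega$ for which there are belief correspondences $P_1,\dots,P_n$ and an evident $F$ with $\omega\in\mathbf{RAT}$ and $\omega\in F\subseteq B\,\mathbf{RAT}$.

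We call $P_1,\dots,P_n,F$ ***witnesses*** for $\omega$.

**Theorem 1** (Apt). *Let $\phi_1,\dots,\phi_n$ be monotonic.*

*(a) Every assignment satisfies $G_{CK}\subseteq G_{CB}\subseteq T^\infty$.*

*(b) If $T^\infty$ is proper, then some assignment on the given set $\Omega$ satisfies*
$$G_{CK}=G_{CB}=T^\infty. \tag{2}$$

**Proof.** Steps (i) and (ii) give (a), and step (iii) then gives (b).

(i) $CK\subseteq CB$.

Knowledge correspondences are belief correspondences, and an evident $F\subseteq\mathbf{RAT}$ satisfies $F\subseteq BF\subseteq B\,\mathbf{RAT}$.

(ii) $G_{CB}\subseteq T^\alpha$ for every ordinal $\alpha$.

We use induction, in which the zero and limit cases are immediate. Assume $G_{CB}\subseteq T^\alpha$. Take a player $i$ and a state $\omega\in CB$ with witnesses $P_1,\dots,P_n,F$. Each state of $P_i(\omega)$ lies in $F$ and in $\mathbf{RAT}$, so the same witnesses place it in $CB$. Hence $G_{P_i(\omega)}\subseteq T^\alpha$, and monotonicity turns $\phi_i(\sigma_i(\omega),G_{P_i(\omega)})$ into $\phi_i(\sigma_i(\omega),T^\alpha)$. Since $\sigma_i(\omega)\in T_i^\alpha$, we get $\sigma_i(\omega)\in T_i^{\alpha+1}$.

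(iii) If $T^\infty$ is proper, then $G_{CK}=T^\infty$ for some assignment.

If all components of $T^\infty$ are empty, this follows from (a). Otherwise $1\le|T_i^\infty|\le|\Omega|$ for all $i$, so we can choose $\sigma_i$ with range exactly $T_i^\infty$. Put $P_i(\omega):=\Omega$ for all $i$ and $\omega$. Then $G_{P_i(\omega)}=G_\Omega=T^\infty$, so $\mathbf{RAT}=\Omega$ by (1). As $\Omega$ is evident, $CK=\Omega$ and $G_{CK}=T^\infty$. $\square$

Apt states (2) without qualification. The following two examples show that the qualifications in (b) are needed, whatever proof is used.

**Example 1.** *The assignment cannot be arbitrary, even if each $\sigma_i$ is onto.* Two players choose between $a$ and $b$. Each receives 1 for choosing $a$ and 0 for choosing $b$, and each uses $br^{\,g}$. Then $T^\infty=(\{a\},\{a\})$. Take $\Omega=\{(a,b),(b,a)\}$ with the projections. In both states somebody plays $b$, which is never a best response. So $CK=CB=\emptyset$ and (2) fails.

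**Example 2.** *Properness cannot be dropped.* Let $n=2$, let $\phi_1$ be always false and let $\phi_2$ be always true. Both are monotonic, and $T^\infty=(\emptyset,H_2)$. Every restriction of the form $G_E$ is proper, so (2) fails for all assignments.

**Note 1.** *If each $\phi_i$ is one of $sd^{\,g}$, $msd^{\,g}$, $br^{\,g}$, then $T^\infty$ is proper.*

Indeed, let $T_j^\infty=\emptyset$ and $i\ne j$. Player $i$ then has no belief held in $T^\infty$, and each of his strategies is vacuously dominated on $T^\infty$. So $T_i^\infty=\emptyset$ by (1).

One may also ask what happens when the assignment is prescribed. The next result supplements Theorem 1 with a complete answer. It uses the two-cell partition of Apt and Zvesper [2007, 2010].

**Theorem 2.** *Let $\phi_1,\dots,\phi_n$ be monotonic, and fix any assignment.*

*(a) $CK=CB$. In particular, the first equality in (2) always holds.*

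*(b) Both equalities in (2) hold if and only if $T^\infty=G_E$ for some event $E$.*

*(c) In the standard model, $CK=CB=T_1^\infty\times\dots\times T_n^\infty$, whether or not $T^\infty$ is proper.*

**Proof.** Suppose that an event $E$ satisfies
$$\phi_i(\sigma_i(\omega),G_E)\quad\text{for all } i \text{ and all }\omega\in E. \tag{3}$$
Let each $P_i(\omega)$ be $E$ if $\omega\in E$, and $\Omega\setminus E$ otherwise. These are knowledge correspondences for which $E$ is evident and $E\subseteq\mathbf{RAT}$. Thus (3) implies $E\subseteq CK$.

(a) We saw in step (ii) that witnesses for $\omega\in CB$ satisfy $P_i(\omega)\subseteq CB$. By monotonicity, $E:=CB$ satisfies (3). So $CB\subseteq CK$, and step (i) gives the reverse inclusion.

(b) If (2) holds, take $E:=CK$. Conversely, if $T^\infty=G_E$, then (1) gives (3). So $T^\infty=G_E\subseteq G_{CK}$, and Theorem 1(a) yields (2).

(c) Let $E$ be the product in question. We have $CK=CB\subseteq E$ by (a) and Theorem 1(a), which settles the case $E=\emptyset$. Otherwise $G_E=T^\infty$, so $E\subseteq CK$ as in (b). $\square$

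Part (c) gives the formulation by strategy profiles announced in the introduction of Apt [2007].

## 5 … and a consequence

Step (ii) does not require the elimination operator to be monotonic. It therefore applies directly to the local forms of strict dominance, for which Tarski's theorem is unavailable. This gives Theorems 3 and 4 of Apt [2007].

**Theorem 3** (Apt). *For every game and every assignment,*
$$G_{CK(br^{\,g})}=G_{CB(br^{\,g})}\subseteq T^\infty_{sd^{\,l}}.$$
*If the game is finite, the same holds with $msd^{\,l}$ in place of $sd^{\,l}$, for each of the three kinds of beliefs.*

**Proof.** A belief held in $G$ is also held in every $G'\supseteq G$. So $br^{\,g}$ is monotonic, and the equality follows from Theorem 2(a).

Let $\psi$ be $sd^{\,l}$ or, in a finite game, $msd^{\,l}$. We claim that
$$br^{\,g}(s_i,G)\text{ and }G\subseteq G'\text{ imply }\psi(s_i,G'). \tag{4}$$
Let $s_i$ maximize $p_i(\cdot,\mu)$ over $H_i$, where $\mu$ is held in $G$. Then $p_i(t_i,\mu)\le p_i(s_i,\mu)$ for every pure $t_i$ and, in a finite game, for every mixed $t_i$. A strategy that strictly dominated $s_i$ on $G'$ would violate this inequality. This proves (4).

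Now run step (ii) with $CB=CB(br^{\,g})$ and $T=T_\psi$, using (4) in place of its single appeal to monotonicity. This gives $G_{CB(br^{\,g})}\subseteq T_\psi^\infty$. $\square$

The derivations in Apt [2007] and Apt and Zvesper [2010] use a further transfinite induction to compare two operators. For mixed dominance they also use the equivalence, going back to Pearce [1984], between undominated strategies and best responses to correlated beliefs. The proof above needs neither.
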